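# Redundant Sensors with Shared Randomness Attain the Cooperative Stabilization Threshold over Quantized Wireless Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an unstable linear plant that is observable from each of $N$ separate sensors, under bounded but otherwise arbitrary process and measurement noise. The sensors reach the controller through a memoryless multiple-access channel with finite alphabets and positive transition probabilities. Examples are the AWGN and fast-fading channels with finite constellations and a quantized receiver. The sensors share a random seed with the controller and see the effect of a command with the same delay. They have no links to each other and no feedback link. We prove that, for every $\eta>0$, the threshold for stabilizing the $\eta$-th moment is that of a single sensor that collects all the measurements and drives all $N$ transmitters. Up to the boundary case, this gives a necessary and sufficient condition for stabilization in terms of anytime codes for the fully cooperative channel.

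## I. Introduction

When a control loop is closed over the wireless medium, it is natural to protect it by letting several sensors observe the same plant. Their measurements are nearly equal, so one would like them to act as the antennas of one transmitter. However, each sensor has its own noise and must choose its symbols in real time, without knowing what the others have measured.

For one sensor, the limits of stabilization were found by Sahai and Mitter [1], [2]. To bound the $\eta$-th moment of the state, an unstable mode of modulus $\lambda$ needs a bit stream of rate $\ln\lambda$ whose error probability decays with the delay $d$ like $\lambda^{-\eta d}$. Up to the boundary case, *anytime reliable* streams of this kind are both necessary and sufficient. Linear anytime codes were studied by Sukhavasi and Hassibi [3]. Tarable, Nordio, Dabbene and Tempo [4] considered LDPC convolutional codes on the wireless channel. They also simulated $N$ identical noisy sensors on a fading channel, each encoding its own measurements, and observed a diversity gain. Their experiment raises the question of what such a network can achieve with the best possible scheme.

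Stabilization with several sensors has been studied for noiseless digital links [5], [6] and for links that either deliver or erase real vectors [7]. For shared channels, there are results specific to the power-constrained Gaussian multiple-access channel [8], [9], and results on surely bounded estimation in terms of zero-error capacity [10]. We know of no matching conditions for moment stabilization over a general class of noisy multiple-access channels.

The classical way to make separate encoders cooperate is to encode a part of the data that they have in common [11]. Padakandla [12] treats memoryless sources whose parts are only nearly common. In our setting, approximate agreement is too weak. For a scalar plant with gain $\lambda$, measurement noise hides changes of order $\lambda^{-d}$ in a disturbance that occurred $d$ steps earlier. The range of that disturbance is spanned by about $\lambda^d$ such changes. Hence, in the worst case, two isolated sensors disagree on a bit describing it with probability at least of order $\lambda^{-d}$. Mean-square stability calls for errors of order $\lambda^{-2d}$.

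Our scheme never has the sensors agree on a bit stream. It reproduces exactly the *output law* of a single encoder. The contributions, all under the assumptions listed in the abstract, are these:

- We prove that the separate sensors have the same stabilization threshold as one merged sensor, for every moment and for vector plants (Theorem 1). The proof converts an arbitrary anytime code for the cooperative channel, with arbitrarily small loss in rates and exponents.
- We give two tools with vanishing relative overhead. One replaces an arbitrary bounded disturbance by an exactly i.i.d. one. The other exactly cancels the effect of occasional disagreement on the law of the channel outputs.
- We derive single-letter bounds. On the phase-aligned AWGN channel, and on the Rayleigh-fading channel with $N$ receive antennas, they show that the least total SNR needed by $N$ BPSK sensors is of order $1/N$.

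We make no claim about computational complexity.

Section II gives the model and Section III the building blocks of the scheme. Section IV states and proves the main theorem. Section V applies it to wireless channels.

## II. System model

The plant and the $N$ sensors are described by

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t^{(i)}=C_ix_t+v_t^{(i)},\qquad t\ge1,\tag{1}$$

where $x_t\in\mathbb R^n$ and $x_1=0$. The spectral radius $\rho(A)$ exceeds 1, and $(A,B)$ is stabilizable.

Let $\lambda_1>\dots>\lambda_J>1$ be the distinct moduli of the unstable eigenvalues. We use real coordinates in which $A=\mathrm{diag}(A_0,A_1,\dots,A_J)$. The block $A_j$ has size $n_j$. For $j\ge1$ its eigenvalues have modulus $\lambda_j$, while $A_0$, which may be absent, has spectral radius at most 1. Put

$$R_A=\sum_{j=1}^J n_j\ln\lambda_j .$$

Throughout, $\|\cdot\|$ is the maximum norm or its induced matrix norm, and $\lfloor\cdot\rfloor$ acts on each coordinate. The noises are arbitrary fixed sequences with $\|w_t\|,\|v_t^{(i)}\|\le\omega$, for a known $\omega>0$. We assume the following.

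- **(A1)** Each pair $(A,C_i)$ is observable. The least integer $\theta\ge1$ with $C_iA^{\theta-1}B\ne0$ is the same for all $i$. The latter condition is automatic for identical sensors, as in [4].
- **(A2)** At step $t$, sensor $i$ sends a symbol $s_t^{(i)}$ from a finite set. The controller receives a symbol $r_t$ from a finite set $\mathcal R$, through a memoryless channel $W(r\mid s)$ with $s=(s^{(1)},\dots,s^{(N)})$. Moreover, $\mu=\min_{r,s}W(r\mid s)>0$.
- **(A3)** The sensors and the controller share an unlimited random seed, independent of the channel noise.

Several modulation symbols per step count as one channel use. With finite constellations, Gaussian noise and i.i.d. fading, (A2) holds for every finite quantizer at the receiver, once cells of probability zero are removed.

The symbol $s_t^{(i)}$ is a function of the seed and of $y_1^{(i)},\dots,y_t^{(i)}$. The command $u_t$ is a function of the seed and of $r_1,\dots,r_t$. The system is *$\eta$-stabilizable* if these functions can be chosen so that $\mathbb E\|x_t\|^\eta$ is bounded uniformly over $t$ and over the noise sequences. The case $\eta=2$ is mean-square stability. The bound then also holds for bounded random noises that are independent of the seed and the channel noise.

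In the *merged system*, one sensor sees all $N$ measurements and chooses the whole vector $s_t$. It can run any scheme available to the separate sensors.

## III. Distributed encoding/decoding schemes

### A. Feedback through the plant

Write $x_t=\xi_t+\chi_t$, where

$$\xi_{t+1}=A\xi_t+w_t,\qquad \chi_{t+1}=A\chi_t+Bu_t,\qquad \xi_1=\chi_1=0 .$$

By observability, a linear function $\xi_t^{(i)}$ of the vectors $C_i\xi_\tau+v_\tau^{(i)}$, $t-n\le\tau<t$, satisfies

$$\|\xi_t^{(i)}-\xi_t\|\le D_0\tag{2}$$

for a constant $D_0$. For $t\le n$ we take $\xi_t^{(i)}=0$. These estimates depend only on the noise sequences.

In a *tracking scheme*, sensor $i$ chooses $s_t^{(i)}$ from the seed, from $\xi_1^{(i)},\dots,\xi_t^{(i)}$ and from $r_1,\dots,r_{t-\theta}$. The receiver forms an estimate $\hat\xi_t$ from the seed and $r_1,\dots,r_{t-1}$. The next lemma uses the idea, due to [1], [2], of signaling the channel outputs through the plant.

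**Lemma 1.** *If a tracking scheme keeps $\mathbb E\|\xi_t-\hat\xi_t\|^\eta$ bounded uniformly over $t$ and the noise sequences, then the system is $\eta$-stabilizable.*

*Proof.* Identify $\mathcal R$ with a set of integers. Choose $K$ with $\rho(A+BK)<1$. Choose $b$ with $C_iA^{\theta-1}Bb\ne0$ for all $i$, which excludes only finitely many proper subspaces. For a large constant $\Lambda$, apply

$$u_t=K(\chi_t+\hat\xi_t)+\Lambda r_tb .$$

We claim that, at step $t$, sensor $i$ knows $r_1,\dots,r_{t-\theta}$ and $C_i\xi_\tau+v_\tau^{(i)}$ for all $\tau\le t$. We have

$$C_i\chi_t=\sum_{\tau\le t-\theta}C_iA^{t-1-\tau}Bu_\tau .$$

This sum is empty for $t\le\theta$, so the claim holds there.

Let $t>\theta$, and assume the claim at step $t-1$. The sensor then knows $\xi_t^{(i)}$. It also knows the whole sum except for the term $\Lambda r_{t-\theta}C_iA^{\theta-1}Bb$. From $y_t^{(i)}-C_i\xi_t^{(i)}$ it obtains that term with error at most $\|C_i\|D_0+\omega$. For large $\Lambda$ this determines $r_{t-\theta}$, and hence $C_i\chi_t$. The claim follows.

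The sensors can therefore run the tracking scheme, and

$$x_{t+1}=(A+BK)x_t+BK(\hat\xi_t-\xi_t)+\Lambda r_tBb+w_t .$$

The powers of $A+BK$ decay geometrically. The conclusion follows from Minkowski's inequality if $\eta\ge1$, and from subadditivity of the $\eta$-th power if $\eta<1$. ∎

We now work with tracking schemes. A variable is *public* if it is a function of the seed and of outputs that have already been fed back. Every random draw uses a fresh part of the seed. In an *idle* step, the sensors send fixed symbols and the output is ignored.

### B. Low-rate links

A sensor whose symbol never affects $W$ can be discarded, so we assume that there is no such sensor.

**Lemma 2.** *Let $\mathcal Z$ be a finite set and $c>0$. In a fixed number of steps, depending only on $W$, $\theta$, $|\mathcal Z|$ and $c$, any one sensor can do either of the following:*

1. *Send an element of $\mathcal Z$ so that a public estimate of it has an invertible transition matrix.*
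2. *Produce a public variable having any law of its choice on $\mathcal Z$ whose masses are all at least $c$.*

*Proof.* There are two input vectors that differ only in this sensor's symbol and have different output laws. The other sensors hold their symbols fixed, which leaves a binary-input channel of positive capacity. Sending each bit with enough repetitions makes the transition matrix $T$ on $\mathcal Z$ as close to the identity as desired. After $\theta$ idle steps the estimate is public. This proves the first part.

To produce a law $\pi$, the sensor sends a random element with law $\pi T^{-1}$. The entries of this vector sum to 1. If $T$ is close enough to the identity, they are nonnegative for every $\pi$ with masses at least $c$. ∎

### C. Replacing the disturbance

Divide time into frames of $M$ steps, with frame $k$ starting at $t_k=(k-1)M+1$. Put $F=A^M$ and $q_k^{(i)}=\lfloor\xi_{t_k}^{(i)}\rfloor$, with $q_0^{(i)}=0$. By (2),

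$$\|q_k^{(i)}-q_k^{(1)}\|\le D,\qquad \|q_k^{(1)}-Fq_{k-1}^{(1)}\|\le G .\tag{3}$$

The integer $D=\lceil2D_0\rceil+1$ does not depend on $M$, whereas the constant $G$ may.

For $\varepsilon>0$, let $g$ be the law on $\mathbb Z^n$ with $g(\nu)$ proportional to $e^{-\varepsilon\|\nu\|_1}$. The next proof uses one biased bit to choose between public samples. A related device is the one-bit simulation of private randomizers by Bassily and Smith [13].

**Lemma 3.** *Let $\varepsilon$ be small enough in terms of $n$ and $G$. Using Lemma 2 once at the start of each frame, with $|\mathcal Z|=2$ and $c=1/4$, sensor 1 can produce public vectors $p_k\in\mathbb Z^n$ such that $z_k=q_k^{(1)}+p_k$ satisfies*

$$z_k=\lfloor Fz_{k-1}\rfloor+\nu_k,\qquad z_0=0 .\tag{4}$$

*Here $\nu_k$ has law $g$ and is independent of everything drawn or received before frame $k$.*

*Proof.* Let $p_0=0$. At the start of frame $k$, sensor 1 knows the integer vector

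$$\delta=q_k^{(1)}+\lfloor Fp_{k-1}\rfloor-\lfloor Fz_{k-1}\rfloor ,$$

and $\|\delta\|\le G+1$ by (3). The function $f(\zeta)=g(\zeta+\delta)/g(\zeta)$ has mean 1 under $g$. Also $|\ln f|\le\varepsilon n(G+1)$, so $|f-1|\le1/4$ for small $\varepsilon$.

Draw public independent samples $\zeta^0,\zeta^1$ from $g$. Sensor 1 produces a public bit that equals 1 with probability

$$\tfrac12\bigl(1+f(\zeta^1)-f(\zeta^0)\bigr)\in\bigl[\tfrac14,\tfrac34\bigr].$$

Let $\zeta^*$ be the sample indexed by this bit. By symmetry, conditionally on the past,

$$\mathbb P\{\zeta^*=\zeta\}=2g(\zeta)\cdot\tfrac12\bigl(1+f(\zeta)-1\bigr)=g(\zeta+\delta).$$

Set $p_k=\lfloor Fp_{k-1}\rfloor+\zeta^*$. Then $\nu_k=\zeta^*+\delta$ has conditional law $g$. ∎

Whatever the noise sequences, sensor 1 now holds a Markov chain with a known law. Sensor $i$ holds the point $q_k^{(i)}+p_k$, which is within $D$ of $z_k$.

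### D. Emulating a single encoder

A *strategy* of length $L$ specifies, for each $l\le L$, an input vector as a function of the outputs $a_1,\dots,a_{l-\theta}$. Let $\Sigma$ be the finite set of strategies. Let $P_\sigma$ be the law of the output word $a\in\mathcal R^L$ under the strategy $\sigma$. By (A2), $P_\sigma(a)\ge\mu^L$. Each strategy has $N$ components, one for each sensor.

**Lemma 4.** *There is an integer $\ell_1$, independent of $L$, and for each $L$ there is $\varepsilon_0>0$, with the following property. Let $\varphi(\cdot\mid z)$, $z\in\mathbb Z^n$, be a public family of laws on $\Sigma$ such that*

$$\sum_\sigma|\varphi(\sigma\mid z)-\varphi(\sigma\mid z')|\le\varepsilon_0\quad\text{whenever }\|z-z'\|\le D .\tag{5}$$

*Suppose that sensor $i$ holds $z^{(i)}\in\mathbb Z^n$, with $\|z^{(i)}-z^{(1)}\|\le D$. Then, in $L+\ell_1$ steps, the sensors can produce a public word whose law is exactly*

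$$\sum_\sigma\varphi(\sigma\mid z^{(1)})\,P_\sigma .\tag{6}$$

*Proof.* **Noisy reports.** Each sensor $i\ge2$ sends the coordinates of $z^{(i)}$ modulo $2D+1$, using part 1 of Lemma 2. Let $\psi$ be the list of these residues and $\hat\psi$ its public estimate. The transition matrix $T(\psi,\hat\psi)$ is a tensor product of invertible matrices, so it is invertible. Given $z^{(1)}$, the values of $\psi$ correspond one-to-one to the admissible values of $(z^{(2)},\dots,z^{(N)})$.

**Choice of strategies.** Fix an order on $\Sigma$ and draw a public $U$, uniform on $(0,1)$. Let $\sigma(U,z)$ be the $U$-quantile of $\varphi(\cdot\mid z)$, and write $\sigma(U)=\sigma(U,z^{(1)})$.

Call $U$ *good* if $\sigma(U,z)=\sigma(U)$ for every $z$ within $D$ of $z^{(1)}$, and *bad* otherwise. Sensor 1 knows which case holds. By (5), a bad $U$ lies within $\varepsilon_0$ of one of the $|\Sigma|$ cumulative sums of $\varphi(\cdot\mid z^{(1)})$. Hence

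$$p_{\rm b}:=\mathbb P\{U\text{ is bad}\}\le2|\Sigma|\varepsilon_0 .$$

**Transmission.** Draw a public position $I$, uniform on $\{1,\dots,L\}$. At every position $l\ne I$, sensor $i$ applies the $i$-th component of $\sigma(U,z^{(i)})$, and $a_l$ is the channel output.

At position $I$, the sensors first idle for $\theta$ steps, so that $a_1,\dots,a_{I-1}$ are public. Sensor 1 then produces $a_I$ by part 2 of Lemma 2, with $c=\mu/2$. After position $L$ there are $\theta$ more idle steps. The total overhead $\ell_1$ does not depend on $L$. It remains to choose the law of $a_I$.

**The bad case.** If $U$ is bad, sensor 1 makes $a_I$ uniform. This is allowed because $1/|\mathcal R|\ge\mu$. Let $P'_{U,\psi}$ be the resulting law of the word, averaged over $I$. It does not depend on $\hat\psi$. For every possible $\psi$, sensor 1 can compute the signed measure

$$V_\psi=\mathbb E\bigl[\mathbf 1\{U\text{ bad}\}\,(P_{\sigma(U)}-P'_{U,\psi})\bigr].$$

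It has total mass zero, and $|V_\psi(a)|\le p_{\rm b}$. Sensor 1 does not know the true $\psi$, but it can form

$$\hat V=\sum_{\psi'}T^{-1}(\hat\psi,\psi')\,V_{\psi'} .$$

This also has total mass zero, and

$$|\hat V(a)|\le\|T^{-1}\|\,p_{\rm b},\qquad \mathbb E\hat V=V_\psi .\tag{7}$$

**The good case.** If $U$ is good, all sensors use the same strategy $\sigma=\sigma(U)$. Put

$$f(a)=\frac{\hat V(a)}{(1-p_{\rm b})P_\sigma(a)} .$$

This function has mean zero under $P_\sigma$. By (7) and $P_\sigma(a)\ge\mu^L$, we can choose $\varepsilon_0$, independently of $\varphi$ and of the points $z^{(i)}$, so that $|f|\le1/(4L)$. Define the martingale differences

$$f_l=\mathbb E_{P_\sigma}[f\mid a_1,\dots,a_l]-\mathbb E_{P_\sigma}[f\mid a_1,\dots,a_{l-1}] .$$

Then $\sum_lf_l=f$ and $|Lf_l|\le1/2$. Sensor 1 gives $a_I$ the law

$$P_\sigma(a_I\mid a_1,\dots,a_{I-1})\,\bigl(1+Lf_I(a_1,\dots,a_I)\bigr).$$

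This is a probability law, since $f_I$ has conditional mean zero, and its masses are at least $\mu/2$. Given $U$, $\hat\psi$ and $I$, the whole word has law $P_\sigma\cdot(1+Lf_I)$. Averaging over $I$ gives

$$P_\sigma\cdot(1+f)=P_\sigma+\frac{\hat V}{1-p_{\rm b}} .$$

Finally, $U$ is independent of $\hat\psi$. By (7), the unconditional law of the word is

$$\mathbb E\bigl[\mathbf 1\{U\text{ good}\}P_{\sigma(U)}\bigr]+V_\psi+\mathbb E\bigl[\mathbf 1\{U\text{ bad}\}P'_{U,\psi}\bigr]=\mathbb E\,P_{\sigma(U)} ,$$

which is (6). ∎

Exact equality matters here. The lemma will be used in every frame of an infinite run, together with a code whose sensitivity to small perturbations is unknown.

## IV. Anytime reliability and stabilizability on the multiple-access channel

Regard $W$ as a point-to-point channel with input $s$. Following [2], a *cooperative code* carries $J$ independent streams of fair bits. By step $t$, stream $j$ has supplied $\lfloor R_jt/\ln2\rfloor$ bits. A single encoder chooses $s_t$ from the bits supplied so far, from $r_1,\dots,r_{t-\theta}$, and from randomness shared with the decoder. After receiving $r_t$, the decoder estimates all the bits supplied so far.

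Let $P_j(t,d)$ be the probability that, at step $t$, the decoder errs on some bit of stream $j$ supplied by step $t-d$. The code has anytime exponents $\beta_1,\dots,\beta_J$ if, for some constant $K_0\ge1$,

$$P_j(t,d)\le K_0e^{-\beta_jd}\qquad\text{for all }j,\ t\text{ and }0\le d\le t .\tag{8}$$

Call $\alpha>0$ *achievable* if there is such a code with

$$R_j=\alpha\,n_j\ln\lambda_j,\qquad \beta_j=\alpha\,\eta\ln\lambda_j,\qquad j=1,\dots,J .\tag{9}$$

Let $\alpha^*$ be the supremum of the achievable values, or 0 if there are none.

**Theorem 1.** *Assume (A1)–(A3), and let $\eta>0$.*

*(a) If $\alpha^*>1$, the system with $N$ separate sensors is $\eta$-stabilizable.*

*(b) If $\alpha^*<1$, not even the merged system is $\eta$-stabilizable.*

Thus, except possibly when $\alpha^*=1$, the separate sensors can stabilize the plant if and only if the merged sensor can. The threshold does not depend on the noise level $\omega$. Part (a) is the new statement. Part (b) is essentially [2, Theorem 5.2], and we include a short proof.

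### A. A reference system with a single encoder

We first describe an auxiliary system driven by the chain (4), with i.i.d. $\nu_k$ of law $g$. Its encoder and decoder share a random variable $\Omega$, independent of the chain. Write $a^k\in\mathcal R^L$ for the output word of frame $k$, and $h_k=(a^1,\dots,a^k)$.

In frame $k$, the encoder selects a strategy $\sigma_k$ as a function of $\Omega$, of $h_{k-1}$ and of $z_1,\dots,z_{k-1}$. The word $a^k$ is then drawn from $P_{\sigma_k}$. It will be important that $\sigma_k$ does not use $z_k$.

**Lemma 5.** *Let $\alpha>1$ be achievable, fix an integer $\ell\ge0$, and put $M=L+\ell$. There is an $L$ such that, for every $\varepsilon>0$, some reference system has estimates $\hat z_k=\hat z_k(h_k,\Omega)$ with*

$$\sup_k\mathbb E\|z_k-\hat z_k\|^\eta<\infty .$$

*Proof.* **Quantization.** Write $F_j=A_j^M$. Let $\Delta\ge1$ be a step size, to be chosen later, and let $o_k$ be a nearest integer vector to $\nu_k/\Delta$. Starting from $\bar z_0=0$, define

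$$e_k=\Bigl\lfloor\frac{z_k-F\bar z_{k-1}}{\Delta}\Bigr\rfloor-o_k,\qquad \bar z_k=F\bar z_{k-1}+\Delta(e_k+o_k).$$

Then $\|z_k-\bar z_k\|\le\Delta$. By (4), block $j$ of the integer vector $e_k$ has norm at most $\|F_j\|+3$.

The unbounded vectors $o_k$ are sent through a first-in first-out queue. At index $k$, append $\|o_k\|_1$ signed unit vectors with sum $o_k$, followed by an end marker. Then remove two symbols, using a blank if only one is present. The remaining length satisfies

$$Q_k=\max\{Q_{k-1}+\|o_k\|_1-1,\,0\},\qquad Q_0=0 .\tag{10}$$

**Packets.** Packet $k$ of stream $j$ consists of block $j$ of $e_k$ and the two symbols just removed. Stream 1 also carries block 0. A packet takes at most

$$(2\|F_j\|+7)^{n_j}(2n+2)^2$$

values, with an extra factor $(2\|F_0\|+7)^{n_0}$ when $j=1$. By the spectral radius formula, the logarithm of this number is $Ln_j\ln\lambda_j+o(L)$.

Take a code satisfying (8) and (9). In any $L$ consecutive steps, its $j$-th stream supplies at least $R_jL/\ln2-1$ bits. Since $\alpha>1$, we can fix $L$, independently of $\varepsilon$ and $\Delta$, so that every packet fits in these bits and $M<\alpha L$.

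Let frame $k$ run steps $(k-1)L+1,\dots,kL$ of the code. Place packet $k$ in the bits of frame $k+1$, and set unused bits to zero. Add to every bit, modulo 2, a fresh fair bit from $\Omega$. The variable $\Omega$ also contains the randomness of the code.

The behavior of the encoder in each frame is then a strategy of the required form. The masked bits are fair and independent of the chain. Hence (8) applies, and the pattern of bit errors is independent of the chain.

**The queue.** Choose $\gamma_j$ with

$$M\ln\lambda_j<\gamma_j<\alpha L\ln\lambda_j ,$$

and let $\gamma=\max_j\gamma_j$. Then $\eta\gamma_j<\beta_jL$. Also, for a constant $c_1$ and all $i\ge0$, we have $\|F_j^i\|\le c_1e^{\gamma_ji}$ and $\|F_0^i\|\le c_1e^{\gamma_1i}$.

We have $\|o_k\|_1\le2\|\nu_k\|_1/\Delta$, and $g$ has exponential tails. For large $\Delta$, therefore,

$$\vartheta:=\mathbb E\,e^{2\eta\gamma(\|o_k\|_1-1)}<1 .$$

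Fix such a $\Delta$. By (10), $\mathbb Ee^{2\eta\gamma Q_k}\le1+\vartheta\,\mathbb Ee^{2\eta\gamma Q_{k-1}}$, and so

$$\sup_k\mathbb E\,e^{2\eta\gamma Q_k}<\infty .\tag{11}$$

**Decoding.** After frame $k+1$, the decoder has estimates of packets $1,\dots,k$. It replaces any invalid packet by a fixed valid one. It reconstructs each block from the stream that carries that block, as follows.

It reads $\hat e_i$ from packet $i$. It concatenates the decoded queue symbols, drops the blanks, and splits the string at the markers. It lets $\hat o_i$ be the sum of the unit vectors in the $i$-th piece, or zero if there is no such piece. Its estimate of $\bar z_k$ is

$$\tilde z_k=\Delta\sum_{i=1}^kF^{k-i}(\hat e_i+\hat o_i).$$

Fix a stream $j$. Let $\tau\in\{0,\dots,k\}$ be the least integer such that all the bits carrying its packets $1,\dots,k-\tau$ are decoded correctly. Then $\tau$ is independent of the chain, and (8) gives

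$$\mathbb P\{\tau=d\}\le K_0e^{-\beta_jL(d-1)} .\tag{12}$$

Suppose that $\tau=d$. The true and decoded queue strings share the prefix carried by the first $k-d$ packets. This prefix contains at least $k-d-Q_{k-d}$ markers. So only indices $i>k-d-Q_{k-d}$ contribute to the error.

After this prefix, the true string has at most $Q_k+2d$ symbols and the decoded string has at most $2d$. Hence

$$\sum_{i\le k}\|\hat o_i-o_i\|_1\le Q_k+4d .$$

Also, at most $d$ of the bounded vectors $\hat e_i$ are wrong. In the blocks carried by stream $j$, the norm of $\tilde z_k-\bar z_k$ is therefore at most

$$c_2\,(Q_k+d)\,e^{\gamma_j(d+Q_{k-d})} .$$

By (11) and the Cauchy–Schwarz inequality, the $\eta$-th moment of this quantity is at most $c_3(d+1)^\eta e^{\eta\gamma_jd}$. The constants $c_2,c_3$ do not depend on $k$ or $d$. Multiply by (12) and sum over $d$. The series converges because $\eta\gamma_j<\beta_jL$. It follows that $\sup_k\mathbb E\|z_k-\tilde z_k\|^\eta<\infty$.

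Finally, put $\hat z_k=F\tilde z_{k-1}$, with $\tilde z_0=0$. This is a function of $(h_k,\Omega)$, and

$$\|z_k-\hat z_k\|\le\|F\|\,\|z_{k-1}-\tilde z_{k-1}\|+1+\|\nu_k\| .$$

All moments of $\nu_k$ are finite, so the lemma follows. ∎

### B. Proof of Theorem 1(a)

The reference encoder depends on the whole past of the chain, on which the sensors do not agree. We replace it by its conditional law given the present state and the past outputs. This is the memoryless-rule construction of Derman and Strauch [14]. Because $g$ is wide, that conditional law is almost the same at all sensors.

Take an achievable $\alpha>1$. Its existence implies that at least one sensor affects $W$. Let $\ell$ be $\ell_1$ plus the duration of the binary link in Lemma 3. This number depends on neither $L$ nor $\varepsilon$.

Choose $L$ by Lemma 5. This fixes $M$, $G$ and $\varepsilon_0$. Then choose $\varepsilon$ so small that Lemma 3 applies and

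$$e^{2\varepsilon nD}-1\le\varepsilon_0 .\tag{13}$$

Take the reference system given by Lemma 5 for this $\varepsilon$.

**A smooth memoryless rule.** Fix the value of $\Omega$. In the reference system, define

$$\varphi_k(\sigma\mid z,h)=\mathbb P\{\sigma_k=\sigma\mid z_k=z,\ h_{k-1}=h\}.$$

The conditioning event has positive probability, since $g$ and $W$ are positive. The variable $\nu_k$ is independent of $(z_{k-1},h_{k-1},\sigma_k)$. Therefore

$$\varphi_k(\sigma\mid z,h)=\frac{\mathbb E\bigl[\mathbf 1\{\sigma_k=\sigma\}\,g(z-\lfloor Fz_{k-1}\rfloor)\mid h_{k-1}=h\bigr]}{\mathbb E\bigl[g(z-\lfloor Fz_{k-1}\rfloor)\mid h_{k-1}=h\bigr]} .$$

Moving $z$ by at most $D$ multiplies each value of $g$ by a factor between $e^{-\varepsilon nD}$ and $e^{\varepsilon nD}$. It thus multiplies $\varphi_k(\sigma\mid z,h)$ by a factor between $e^{-2\varepsilon nD}$ and $e^{2\varepsilon nD}$. By (13), condition (5) holds for every $k$, $h$ and $\Omega$.

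**The scheme.** The separate sensors draw $\Omega$ from the seed at the outset. In frame $k$ they do the following.

1. They produce $p_k$ by Lemma 3.
2. They produce a word $a^k$ by Lemma 4, using the points $z^{(i)}=q_k^{(i)}+p_k$ and the public family $\varphi_k(\cdot\mid\cdot,h_{k-1})$.

This takes $M$ steps.

**Equality of laws.** We claim that, given $\Omega$, the pair $(z_k,h_k)$ has the same law in this scheme as in the reference system, for all noise sequences. The claim is trivial for $k=0$. Assume it for $k-1$.

In both systems, the law of $z_k$ given $(z_{k-1},h_{k-1})$ is $g(\,\cdot-\lfloor Fz_{k-1}\rfloor)$. So $(z_k,h_{k-1})$ has the same law in both. In both systems, the law of $a^k$ given $(z_k,h_{k-1})$ is

$$\sum_\sigma\varphi_k(\sigma\mid z_k,h_{k-1})\,P_\sigma .$$

This holds by the definition of $\varphi_k$ in the reference system, and by Lemma 4 in the scheme. The claim follows.

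The error $z_k-\hat z_k(h_k,\Omega)$ depends only on $(z_k,h_k,\Omega)$. The bound of Lemma 5 therefore holds for the scheme, uniformly over the noise sequences.

**Conclusion.** Put $\hat\xi_t=0$ in frame 1. For $t$ in frame $k+1$, put

$$\hat\xi_t=A^{t-t_k}(\hat z_k-p_k).$$

Then

$$\xi_t-\hat\xi_t=\bigl(\xi_t-A^{t-t_k}q_k^{(1)}\bigr)+A^{t-t_k}(z_k-\hat z_k).$$

Since $t-t_k<2M$, the first term is uniformly bounded by (2), and the second has uniformly bounded $\eta$-th moment. Lemma 1 completes the proof. ∎

### C. Proof of Theorem 1(b)

Suppose that the merged system is $\eta$-stabilizable. Fix $0<\alpha<\alpha'<1$. We show that $\alpha$ is achievable by writing the message into the disturbance, as in [1], [2].

For a large $M$, let $\kappa_j=\lfloor\lambda_j^{\alpha'M}\rfloor$. The encoder simulates the plant and the merged sensor, with no measurement noise. It takes $w_t=0$ unless $t$ is a multiple of $M$. Block 0 of $w_{kM}$ is zero. For $j\ge1$, block $j$ is a point of the grid $\{0,\omega/\kappa_j,\dots,\omega\}^{n_j}$ that encodes the bits supplied by stream $j$ in steps $(k-1)M+1,\dots,kM$. For large $M$, the grid has enough points for the rates (9). By the spectral radius formula, we may also assume that

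$$\sum_{i\ge1}\|A_j^{-M}\|^i\le\frac1{2\kappa_j}.\tag{14}$$

By (A1), the measurements at step $t$ depend only on earlier disturbances, the seed and $r_1,\dots,r_{t-\theta}$. So this is a valid cooperative encoder.

The decoder runs the controller and computes $\chi_t$. For each $j$, it selects the message for which block $j$ of $\xi_t$ is nearest to block $j$ of $-\chi_t$.

Suppose that two messages of stream $j$ first give different disturbances at step $kM<t$. By (14), their values of block $j$ of $\xi_t$ differ by $A_j^{t-1-kM}\delta$, where $\|\delta\|\ge\omega/(2\kappa_j)$. Since $\|A_j^{-i}\|=O(\lambda_j^{-\alpha i})$, this difference has norm at least $c_4\lambda_j^{\alpha(t-kM)}$, for a constant $c_4>0$.

Let $d\ge M$. The bits supplied by step $t-d$ are encoded at steps $kM<t-d+M$. The selected and true values of block $j$ are within $2\|\xi_t+\chi_t\|=2\|x_t\|$ of each other. An error on those bits therefore forces

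$$2\|x_t\|\ge c_4\lambda_j^{\alpha(d-M)} .$$

Markov's inequality gives (8) with $\beta_j=\alpha\eta\ln\lambda_j$. Delays $d<M$ are covered by increasing $K_0$. Thus every $\alpha<1$ is achievable, and $\alpha^*\ge1$. ∎

## V. Results for the wireless channel

The threshold $\alpha^*$ is defined operationally, as it is for one sensor. By Theorem 1, every bound on it for the point-to-point channel $W$ applies to the sensor network. We give the simplest ones.

Let $\mathsf C(W)$ be the capacity of $W$ and $E_r$ its random coding exponent [15]. Both are optimized over all *joint* laws of the $N$ inputs.

**Corollary 1.** *Assume (A1)–(A3). The separate sensors can $\eta$-stabilize the system if*

$$E_r(R_A)>\eta\ln\rho(A).\tag{15}$$

*In particular, they can do so for some $\eta>0$ if $R_A<\mathsf C(W)$. They can do so for no $\eta>0$ if $R_A>\mathsf C(W)$.*

*Proof.* At rate $R$, random tree codes attain every anytime exponent below $E_r(R)$, even without feedback [1, Sec. III-A]. By continuity, (15) gives $\alpha'>\alpha>1$ with $E_r(\alpha'R_A)>\alpha\eta\ln\rho(A)$. Multiplex the streams (9) into one stream of rate $\alpha'R_A$, using seed bits as filler. Each bit waits a bounded time, so $\alpha$ is achievable and Theorem 1(a) applies. The second statement follows because $E_r$ is positive below capacity.

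Conversely, stabilizability makes every $\alpha<1$ achievable, by Section IV-C. Taking $d=\lceil\sqrt t\,\rceil$ in (8) gives reliable block codes with feedback at rates tending to $\alpha R_A$. Feedback does not increase the capacity of a memoryless channel, so $R_A\le\mathsf C(W)$. ∎

Put $\Gamma=R_A+\eta\ln\rho(A)$ and $Z(s,s')=\sum_r\sqrt{W(r\mid s)W(r\mid s')}$. Setting Gallager's parameter to 1 shows that (15) holds if, for some joint input law $P$,

$$\sum_{s,s'}P(s)P(s')Z(s,s')<e^{-\Gamma}.\tag{16}$$

Finite receiver quantizers approximate the finitely many Bhattacharyya coefficients $Z(s,s')$ of an unquantized channel arbitrarily well. So (16) may be checked before quantization.

Below, the noise is complex Gaussian with unit variance. Each sensor sends $m$ BPSK symbols $\pm\sqrt{\rho_{ch}/N}$ per step, so that $\rho_{ch}$ is the total transmit SNR.

### A. The AWGN case

Let one receive antenna observe the phase-aligned sum of the $N$ signals. When the symbols all agree, the received amplitude is $\sqrt{N\rho_{ch}}$. Theorem 1 therefore has the following direct consequence. If one BPSK sensor has $\alpha^*>1$ at SNR $\rho_0$, with any anytime code whatever, then $N$ such sensors stabilize the plant at total SNR $\rho_0/N$, with the same receiver quantizer.

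For explicit bounds, fix an integer $q>2e^{\Gamma/m}$ and let $N\ge q$. The sum of the symbols can take $q$ values at mutual distance at least $\sqrt{N\rho_{ch}}/q$. Two signals at distance $\delta$ have $Z=e^{-\delta^2/4}$. With the uniform law on these values, the left side of (16) is at most

$$\Bigl(\frac1q+e^{-N\rho_{ch}/(4q^2)}\Bigr)^m .$$

Hence, with a fine enough quantizer, it is sufficient that

$$\rho_{ch}\ge\frac{4q^2\ln q}{N}.$$

For every quantizer, $\mathsf C(W)\le\frac m2\ln(1+2N\rho_{ch})$. So it is necessary that

$$\rho_{ch}\ge\frac{e^{2R_A/m}-1}{2N}.$$

For a fixed plant and fixed $\eta$ and $m$, the least total SNR is thus of order $1/N$.

### B. The fading case

Now let the receiver have $N$ antennas, as in [4]. The channel matrix $H$ has independent unit-variance circular Gaussian entries and is drawn afresh for each symbol. The receiver observes $H$ and quantizes it together with the received signal.

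If two symbol vectors $s,s'$ differ at $k$ sensors, then

$$Z(s,s')=\mathbb E\,e^{-\|H(s-s')\|_2^2/4}=\Bigl(1+\frac{k\rho_{ch}}N\Bigr)^{-N}\le(1+\rho_{ch})^{-k},$$

where the inequality follows from the concavity of the logarithm. Apply (16) with uniform inputs. With a fine enough quantizer, the system is $\eta$-stabilizable if

$$R_A+\eta\ln\rho(A)<mN\ln\frac{2+2\rho_{ch}}{2+\rho_{ch}} .$$

Each receive antenna sees total power $1+\rho_{ch}$, so $\mathsf C(W)\le mN\ln(1+\rho_{ch})$. Stabilization therefore requires

$$R_A\le mN\ln(1+\rho_{ch}).$$

As $N$ grows, the least total SNR lies between $R_A/(mN)$ and $(2+o(1))\,\Gamma/(mN)$.
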